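# Exponential Instability of Symplectic Filtering with Moving Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The symplectic filter of Mula, Pagliantini and Vismara recovers a Hamiltonian trajectory from measurements of its velocity. It uses an evolving reduced space, and it moves the sensors to maximize a stability constant $\beta$. Its error estimate is linear in $\beta^{-1}$, but the right-hand side involves the computed solution. We show that the underlying dependence is exponential. If the reduced space moves at speed $\nu$, errors are amplified at rate at most $\nu/\beta$.

We prove matching lower bounds for $n$ complex modes and $m$ Gaussian sensors of small width $\sigma$ on the circle. Put $\beta_\sigma=(2\sqrt\pi m\sigma)^{1/2}$, the order of the best stability constant near a space of Fourier modes. Every deterministic strategy that repositions the sensors at discrete times from the past reduced spaces, keeping $\beta>0$, suffers the rate $(\beta_\sigma^{-1}-2)\nu$ on some norm-preserving, time-dependent Hamiltonian system. For $n\ge2$, the rate $c_m\nu/\beta_\sigma$ persists for every Borel rule that reacts instantaneously to the current space and keeps $\beta$ bounded below, provided $m=n$ or the data do not act on the basis. For $n=1$, instantaneous maximization of $\beta$ causes no exponential amplification. Finally, for linear transport with two modes and $m\ge3$ globally optimal sensors, we give an example in which the error and the reconstructed energy grow exponentially.

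## 1 Introduction

Hamiltonian equations transport structures through the domain, and this makes it natural to observe them with sensors that move. Mula, Pagliantini and Vismara [1] combine this idea with a symplectic reduced space that is updated online. Their analysis singles out the angle between the reduced space and the observation space, and they move the sensors to keep this angle small. The goal of this paper is to determine how much accuracy such a placement can deliver.

Section 1.1 recalls the filter and defines the strategies that we study. Section 1.2 explains the mechanism behind the lower bounds. Sections 1.3 and 1.4 describe the results and their relation to earlier work.

### 1.1 The filtering problem

Let $\mathbb T=\mathbb R/\mathbb Z$ and $H=L^2(\mathbb T;\mathbb C)$. We identify a pair $(u^q,u^p)$ with $u^q+iu^p$. A parametric Hamiltonian system then reads
$$\dot u=\mathcal B_\theta(u)=-i\operatorname{grad}\mathcal H_\theta(u),\qquad \theta\in\Theta,$$
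where gradients refer to $\operatorname{Re}\langle\cdot,\cdot\rangle$ and the compact set $\Theta$ carries a probability measure $\mu$. The unknown trajectory is $u^\dagger=u(\theta^\dagger)$. An orthosymplectic basis of $2n$ real elements becomes an isometry $V:\mathbb C^n\to H$, and we write $E=\operatorname{ran}V$.

Sensors at distinct points $\bar x=(x_1,\dots,x_m)$, with $m\ge n$, define the observation space
$$W(\bar x)=\operatorname{span}_{\mathbb C}\{g_\sigma(\cdot-x_j)\}_{j=1}^m,\qquad g_\sigma(x)=\frac1{\sqrt{2\pi}\,\sigma}\sum_{l\in\mathbb Z}\exp\Big(-\frac{(x+l)^2}{2\sigma^2}\Big).$$
The stability constant is $\beta(E,W)=\min\{\|P_Wv\|:v\in E,\ \|v\|=1\}$.

The filter of [1] approximates $u^\dagger$ by $r=Va$, and $u(\theta)$ by $Vc(\theta)$. It receives the data $P_{W(t)}\dot u^\dagger(t)$. The velocity $(\dot a,\dot c,\dot V)$ minimizes
$$\|P_W(\dot u^\dagger-V\delta a-\delta Va)\|^2+\lambda\int_\Theta\|\mathcal B_\theta(Vc)-V\delta c-\delta Vc\|^2\,d\mu \tag{1}$$
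under the constraint $V^*\delta V=0$. The minimizer is unique when $\beta>0$ and $\int cc^*\,d\mu$ is invertible [1, Theorem 1]. We also allow the limit $\lambda=\infty$, in which the integral is minimized first and the data do not act on the basis. Solutions are locally absolutely continuous, and equations hold for almost every time.

In the standard initialization, $E(0)$ minimizes the mean-square projection error of the initial data, and $c(0)$ consists of their coefficients. The state $r(0)$ minimizes $\|P_W(u^\dagger(0)-v)\|$ over $v\in E(0)$.

**Task and assumptions.** We seek the smallest growth rate of the error that can be guaranteed by a deterministic strategy of one of two types.

- **(S1) Sampled strategies.** At each time $t_j=j\Delta t$, the positions are an arbitrary function of the history $(E(s))_{s\le t_j}$, subject to $\beta(E(t_j),W(t_j))>0$. They stay fixed until $t_{j+1}$.
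- **(S2) Instantaneous rules.** At every time, the positions are a Borel function of $E(t)$. Jumps are allowed.

The sensor updates in [1, Algorithm 2] have the form (S1). Exact maximization of $\beta$ at all times is the model for (S2).

### 1.2 Main strategy for the lower bounds

Minimizing (1) over $\delta a$ gives $V^*P_W(\dot r-\dot u^\dagger)=0$. If $u^\dagger(t)\in E(t)$, the error $e=r-u^\dagger$ therefore satisfies
$$e(t)\in E(t),\qquad V^*P_W\dot e=0. \tag{2}$$
Let $A(t):\mathbb C^n\to H$ be any frame of $E(t)$, and write $e=Az$. Then (2) becomes
$$\dot z=-\Lambda\dot Az,\qquad \Lambda=(A^*P_WA)^{-1}A^*P_W. \tag{3}$$

This is a parallel transport along the curve $E(t)$. With static sensors it conserves $\|P_We\|$. With moving sensors, the space and the sensors can return to their starting positions while the error has been multiplied by a nontrivial matrix.

Against a sampled strategy, we let the error grow everywhere except under the sensors. An instantaneous rule can defeat this construction, and for $n=1$ it does. For $n\ge2$ we argue differently. Slow growth would produce a Hermitian metric that is almost conserved by (3). Such metrics satisfy a Korn-type rigidity estimate, which is incompatible with localized sensors.

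### 1.3 Contributions and outline of the paper

The estimate in [1, Theorem 3] has the growth factor $\exp(\sqrt2Lt)$, where $L$ is the Lipschitz constant of $\mathcal B_\theta$. Its source term contains $\beta^{-1}\|P_E^\perp(\dot u^\dagger-\dot Va)\|$. This term depends on the computed coefficients $a$, and hence on the error. Our results do not contradict that estimate. They quantify the cost of removing the computed coefficients from it.

Let $\nu$ bound the speed $\|\dot V\|$, and put
$$\beta_\sigma=(2\sqrt\pi\,m\sigma)^{1/2}.$$
The lower bounds hold for small $\sigma$.

1. **Upper bound (Theorem 1).** Errors are amplified at rate at most $\|\dot V\|\sqrt{\beta^{-2}-1}$. The exponential factor disappears for static sensors, and also for $n=1$ with sensors that maximize $\beta$.
2. **Sampled strategies (Theorem 2).** Every strategy (S1) suffers the rate $(\beta_\sigma^{-1}-2)\nu$, for every $\lambda$ and $\Delta t$. The leading constant is sharp, on the class of spaces considered, when the updates are frequent.
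3. **Instantaneous rules (Theorem 3).** Let $n\ge2$, and let $m=n$ or $\lambda=\infty$. Every rule (S2) that keeps $\beta$ bounded below near the first $n$ Fourier modes suffers the rate $c_m\nu/\beta_\sigma$ along some periodic motion.
4. **A classical equation (Theorem 4).** For linear transport with $n=2$, $m\ge3$ and any $\lambda$, the filter has a solution that attains at least one third of the upper rate. Its sensors sit at the unique global maximizer of $\beta$, whose value can be arbitrarily close to any number in $(0,1)$.

The systems in items 2 and 3 are nonlocal and are built for the given strategy. They are linear, norm-preserving and time-dependent, and the growth starts from a perturbation of $r(0)$.

We also give autonomous versions, for $n\ge2$ in item 2 and $n\ge3$ in item 3. These use exact data and the standard initialization. Their Lipschitz constant is arbitrarily small, and all their solutions stay within $\varepsilon$ of $E(t)$. Thus the error cannot be bounded by the best approximation error times $\exp(CLt)$ times a polynomial in $t$ and $\beta^{-1}$.

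Section 2 collects the tools. Section 3 proves the upper bound, and Section 4 the two general lower bounds. Section 5 treats linear transport, and Section 6 concludes. Two auxiliary proofs are given in the appendices.

### 1.4 Connections and novelties with respect to earlier works

- **State estimation.** In the PBDW method [3, 4], the error is at most $\beta^{-1}$ times the best approximation error. The same bound holds for the dynamical version in [2], which fits measurements of the state at each time. That method has error at most $\varepsilon/\beta$ on our examples. Our lower bounds therefore concern the integration of velocity data in [1], and not the information available to the sensors.

- **Dynamical approximation with sampling.** Velocities are also fitted at adaptively chosen locations in [5, 6]. Particular collocation nodes are known to produce unstable differentiation matrices [7], and Theorem 4 is an instance of this phenomenon at provably optimal locations. We know of no earlier lower bound for this filter that applies to all strategies (S1) or (S2).

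- **Tools.** Lemma 1(i) is an $L^1$ variant of Vybíral's inequality [8], proved by a rank and trace argument of the kind used in [9]. Theorem 3 uses the extremal norms of Rota and Strang [10], the Berger–Wang theorem [11], and the Binet–Legendre construction [12]. Korn inequalities for vector fields under the Gaussian measure are proved in [13]. We prove the tensor version that we need and combine it with Marchaud's classical dyadic argument.

## 2 Gaussian sensors and moving spaces

### 2.1 Localization and the best stability constant

Let $\chi_i$ be the $L^2$-normalized indicators of $\lceil1/\sigma\rceil$ equal intervals that partition $\mathbb T$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $w\in W(\bar x)$, for any configuration $\bar x$.*

*(i) We have $\|w\|_{L^1}\le\beta_\sigma\|w\|$. Consequently $\|P_Wf\|\le\beta_\sigma\|f\|_{L^\infty}$.*

*(ii) There are $c,\sigma_0>0$, depending only on $m$, such that $\max_i|\langle w,\chi_i\rangle|\ge c\|w\|$ for $\sigma<\sigma_0$.*

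Put $\phi_k(x)=\exp(2\pi i(k-1)x)$, $V_0z=\sum_{k=1}^nz_k\phi_k$ and $E_0=\operatorname{ran}V_0$. For $R\le1/2$, let
$$\mathcal N_R=\{\operatorname{ran}(V_0+X):\ X:\mathbb C^n\to H\text{ linear},\ \|X\|_{\rm HS}\le R\}.$$
When $R=O(\beta_\sigma)$, the best stability constant on $\mathcal N_R$ has order $\beta_\sigma$.

**Lemma 2.** *Let $E\in\mathcal N_R$. Every configuration satisfies $\beta\le2(\beta_\sigma+R)$. Some translate of the uniform grid satisfies $\beta\ge(1-2R-o(1))\beta_\sigma$, uniformly in $E$, as $\sigma\to0$ with $m$ fixed.*

*Proof.* For the first claim, apply Lemma 1(i) to $\phi_1$ and test with the first column of $V_0+X$.

Let $W_y$ correspond to the points $y+j/m$. The Gram matrix of these sensors is $(I+o(1))/(2\sqrt\pi\sigma)$. Hence, uniformly in $y$ and $f$,
$$\|P_{W_y}f\|^2=(1+o(1))\,\beta_\sigma^2\,\frac1m\sum_j|(g_\sigma*f)(y+j/m)|^2 .$$
For $f\in E_0$ this equals $(1+o(1))\beta_\sigma^2\|f\|^2$, because $n\le m$. For any $f$, its mean over $y$ is at most $(1+o(1))\beta_\sigma^2\|f\|^2$. Thus $\|P_{W_y}X\|_{\rm HS}\le(1+o(1))\beta_\sigma R$ for some $y$. The triangle inequality and $\|V_0+X\|\le1+R$ finish the proof. ∎

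### 2.2 From curves of spaces to filtering problems

An *admissible curve* is a family $E(t)=\operatorname{ran}(V_0+X(t))$, $t\ge0$, with $\|X\|_{\rm HS}\le1/2$. We require $X$ to be smooth, to have bounded derivatives of every order, and to vanish near $t=0$.

Let $V(t)$ solve $\dot V=\dot P_EV$ with $V(0)=V_0$. It is an isometry onto $E(t)$, and $V^*\dot V=0$. The *speed* of the curve is $\sup_t\|\dot V\|$. Writing $V_0+X=VS$ gives $P_E^\perp\dot X=\dot VS$, and so
$$\|\dot V\|\le\|\dot X\|/(1-\|X\|). \tag{4}$$

The next lemma, proved in Appendix B, reduces our task to finding growing solutions of (2).

**Lemma 3.** *Let $16n\beta_\sigma^2\le1$ and $0<\varepsilon<1$. Let $E(t)$ be an admissible curve of speed at most $\nu$. Let $W(t)$ be the spaces that a strategy assigns to it, with $\beta^{-1}$ locally bounded. Let $e$ solve (2), with $\|e(0)\|=1$. Assume that $\lambda=\infty$ or that $P_W\dot e=0$. The latter is automatic when $m=n$.*

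*(a) There is a Hamiltonian system $\dot u=B(t)u$, with $B$ smooth, skew-adjoint and of norm at most $\nu$, whose solutions starting in $E_0$ stay in $E(t)$. Started from $r(0)=u^\dagger(0)+\varepsilon e(0)$, the filter has a solution with reduced spaces $E(t)$ and error $\varepsilon e(t)$. If the curve is periodic, so is $B$.*

*(b) Suppose also that $\phi_n\in E(t)$ for all $t$. For every $L>0$ there is a family of smooth autonomous Hamiltonians with $L$-Lipschitz vector fields, together with initial data, such that*
$$\operatorname{dist}(u(\theta)(t),E(t))\le\varepsilon\qquad\text{for all }\theta\in\Theta,\ t\ge0 .$$
*For some $\theta^\dagger$, the filter with exact data and the standard initialization has a solution with reduced spaces $E(t)$ and*
$$\|r(t)-u^\dagger(t)\|\ge\varepsilon(\|e(t)\|-1).$$

*These solutions of the filter are unique for strategies (S1), and for rules (S2) when $m=n$ or $\lambda=\infty$.*

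## 3 Error and stability analysis

Write $u_\perp=P_E^\perp u^\dagger$ for the best approximation error, and put $z=a-V^*u^\dagger$. Then $r-u^\dagger=Vz-u_\perp$, so it suffices to bound $z$.

**Theorem 1.** *Consider any solution of the filter along which $\beta^{-1}$ is locally bounded. Put*
$$K(s,t)=\int_s^t\|\dot V\|\sqrt{\beta^{-2}-1}\,.$$
*Then*
$$|z(t)|\le\exp(K(0,t))\,|z(0)|+\int_0^t\exp(K(s,t))\,\frac{\|\dot u_\perp(s)\|}{\beta(s)}\,ds. \tag{5}$$
*If the sensors are static, or if $n=1$ and the sensors maximize $\beta$ at every time, then*
$$|z(t)|\le\frac1{\beta(t)}\Big(\|P_{W(0)}V(0)z(0)\|+\int_0^t\|\dot u_\perp\|\,ds\Big). \tag{6}$$

*Proof.* Let $Q=V^*P_WV$, and define $\Lambda$ by (3) with $A=V$. Since $\Lambda V=I$,
$$\Lambda\Lambda^*=Q^{-1},\qquad \Lambda P_E^\perp\Lambda^*=Q^{-1}-I. \tag{7}$$
The equation $\Lambda(\dot r-\dot u^\dagger)=0$ reads $\dot z=-\Lambda\dot Vz+\Lambda\dot u_\perp$. We have $\dot V=P_E^\perp\dot V$ and $\|Q^{-1}\|=\beta^{-2}$. Thus (7) and Grönwall's inequality give (5).

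We claim that, in both special cases, $Q$ is absolutely continuous and $\dot Q=\dot V^*P_WV+V^*P_W\dot V$ almost everywhere. This is clear for static sensors.

In the second case, $Q(s)=\sup_{\bar x}\|P_{W(\bar x)}V(s)\|^2$ is a Lipschitz function of $V(s)$. The function $s\mapsto Q(s)-\|P_{W(t)}V(s)\|^2$ is nonnegative and vanishes at $s=t$. Its derivative there is zero whenever it exists, which proves the claim.

It follows that $\frac d{dt}(z^*Qz)=2\operatorname{Re}\langle\dot u_\perp,P_WVz\rangle$. Since $z^*Qz=\|P_WVz\|^2\ge\beta^2|z|^2$, we obtain (6). ∎

## 4 Lower bounds for dynamical sensor placement

### 4.1 The case of sampled strategies

**Theorem 2.** *Let $1\le n\le m$, $16n\beta_\sigma^2\le1$ and $\nu,\Delta t>0$. For every strategy (S1) there are an admissible curve in $\mathcal N_{\beta_\sigma}$, of speed at most $\nu$, and a solution of (2) with*
$$P_W\dot e=0,\qquad\|e(0)\|=1,\qquad\|e(t)\|\ge\tfrac14\exp\big((\beta_\sigma^{-1}-2)\nu t\big)\quad(t\ge0).$$
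*Lemma 3(a) applies for every $\lambda$, and so does Lemma 3(b) if $n\ge2$.*

*Proof.* Put $\nu'=(1-2\beta_\sigma)\nu$. Choose a smooth function $\vartheta$ that vanishes near $0$ and satisfies
$$\vartheta(t+\Delta t)=\vartheta(t)+\Delta t,\qquad0\le\dot\vartheta\le1+\beta_\sigma,\qquad\vartheta(t)\ge t-\beta_\sigma/\nu .$$
We construct $y(t)\in H$ and $\tau(t)\in\mathbb R$, both starting from zero, and set
$$E(t)=\operatorname{span}\{\phi_1-y(t),\phi_2,\dots,\phi_n\},\qquad e=\exp(\tau)(\phi_1-y).$$

Suppose that they are known up to time $t_j$. The strategy then returns a space $W_j$. Put $p_j=P_{W_j}\phi_1$, so that $\|p_j\|\le\beta_\sigma$ by Lemma 1(i). On $[t_j,t_{j+1}]$, solve
$$\dot\tau=\frac{2\beta_\sigma\nu'\dot\vartheta}{\beta_\sigma^2+\|p_j-y\|^2},\qquad\dot y=\dot\tau\,(p_j-y).$$

The function $y$ stays in the convex hull of $0$ and the $p_j$, so $\|y\|\le\beta_\sigma$. It is constant near every $t_j$, and its derivatives are bounded uniformly in $j$. The curve is therefore admissible. Moreover $\|\dot y\|\le\nu'\dot\vartheta\le(1-\beta_\sigma)\nu$, so the speed is at most $\nu$ by (4).

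On $[t_j,t_{j+1}]$ we have
$$\dot e=\dot\tau\exp(\tau)(\phi_1-p_j)\perp W_j .$$
In particular, $P_{W_j}$ maps the basis $(e,\phi_2,\dots,\phi_n)$ to constant vectors. These are independent at time $t_j$, so $\beta$ stays bounded below on the interval.

Finally,
$$\frac d{dt}\|y\|^2=\dot\tau\big(\|p_j\|^2-\|y\|^2-\|p_j-y\|^2\big)\le2\beta_\sigma^2\dot\tau-2\beta_\sigma\nu'\dot\vartheta .$$
Integration gives $\tau\ge\nu'\vartheta/\beta_\sigma\ge\nu't/\beta_\sigma-1$. The bound follows because $\|\phi_1-y\|\ge3/4$ and $\tfrac34\exp(-1)>\tfrac14$. ∎

**Remark 1 (sharpness).** Fix $m$, and let $\sigma\to0$ with $\nu\Delta t=o(\beta_\sigma)$. Consider the strategy that selects the best translate of the uniform grid. Between updates, $\beta$ changes by at most $\nu\Delta t$. By Lemma 2, this strategy keeps $\beta\ge(1-o(1))\beta_\sigma$ along all curves of speed at most $\nu$ in $\mathcal N_{\beta_\sigma}$. By Theorems 1 and 2, the best worst-case growth rate for (2) on this class is $(1+o(1))\nu/\beta_\sigma$.

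### 4.2 The case of instantaneous rules

The preceding curve changes direction after each update, so it depends on $\Delta t$. By (6), an instantaneous rule can escape exponential growth when $n=1$. We now show that this is impossible with two or more modes.

**Theorem 3.** *For every $m\ge2$ there are $c,C_0,\sigma_0>0$ with the following property. Let $2\le n\le m$, $\sigma<\sigma_0$, $R=C_0\beta_\sigma$ and $\nu>0$. Consider any rule (S2) whose stability constant has a positive infimum on $\mathcal N_{2R}$. Then there are a periodic admissible curve in $\mathcal N_{2R}$, of speed at most $\nu$, and a solution of (2) with*
$$\|e(0)\|=1,\qquad\|e(t)\|\ge c_0\exp(c\,\nu t/\beta_\sigma)\quad(t\ge0).$$
*The constant $c_0>0$ may depend on the rule and the curve. If $m=n$ or $\lambda=\infty$, then Lemma 3(a) applies, and so does Lemma 3(b) if $n\ge3$.*

By Lemma 2 and Theorem 1, this rate is optimal up to the constant $c$.

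**Setting.** We move only the first two basis functions. Let $\mathcal X$ be the space of pairs $X=(X_1,X_2)$ with $X_k\in\operatorname{span}_{\mathbb C}\{\chi_i\}$. We regard it as a real Euclidean space whose coordinates are the real and imaginary parts of the coefficients. Put
$$Xz=z_1X_1+z_2X_2,\qquad A(X)=V_0+X,\qquad\mathcal D=\{X\in\mathcal X:|X|\le2R\}.$$
The constant $C_0$ is fixed in Lemma 6. We then take $\sigma_0$ so small that $2R\le1/2$, $16m\beta_\sigma^2\le1$, and Lemma 1(ii) holds.

Through (3), the rule defines a bounded Borel map $\Lambda(X)$ on $\mathcal D$. For a polygonal path $\gamma$ in $\mathcal D$ of length $|\gamma|$, let $U_\gamma$ be the propagator of $\dot z=-\Lambda(X)\dot Xz$. It does not depend on the parametrization, and reversing the path inverts it. We study the hypothesis that, for some $\rho>0$ and $C_*<\infty$,
$$\|U_\gamma\|\le C_*\exp(\rho|\gamma|)\qquad\text{for all polygonal paths in }\mathcal D. \tag{8}$$
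For a matrix $G$ we write $G[z]=z^*Gz$.

**Lemma 4.** *If (8) holds, there is a Lipschitz map $G$ from $\mathcal D$ to the positive definite Hermitian matrices such that*
$$\big|\log G(X')[U_\gamma z]-\log G(X)[z]\big|\le(4n+2)\rho|\gamma| \tag{9}$$
*for every $z\ne0$ and every polygonal path $\gamma$ from $X$ to $X'$.*

*Proof.* Define the norm
$$\mathsf n_X(z)=\sup_\gamma\exp(-\rho|\gamma|)\,|U_\gamma z|,$$
where $\gamma$ ranges over the paths starting at $X$. Then $|z|\le\mathsf n_X(z)\le C_*|z|$. If $\gamma$ joins $X$ to $X'$, concatenation and reversal show that $\mathsf n_{X'}\circ U_\gamma$ and $\mathsf n_X$ differ by a factor of at most $\exp(\rho|\gamma|)$.

Let $\Omega_X\subset\mathbb C^n$ be the unit ball of the dual norm, and put
$$G(X)[z]=\frac1{\operatorname{vol}\Omega_X}\int_{\Omega_X}|\xi^*z|^2\,d\xi .$$
This construction commutes with invertible linear changes of variable. If two norms differ by a factor of at most $\exp(t)$, the integrals differ by a factor of at most $\exp((2n+2)t)$, and the volumes by at most $\exp(2nt)$. This proves (9).

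The map $G$ is bounded, and $U_\gamma=I+O(|\gamma|)$ on segments. Hence (9) also shows that $G$ is Lipschitz. ∎

If $(X-X')z=0$, then $z$ is constant along the segment from $X$ to $X'$. By (9), the number $G(X)[z]$ therefore depends almost only on $Xz$. The next lemma exploits this constraint with constants independent of the dimension. It is the step that requires two modes.

**Lemma 5.** *Let $g=(g_{kl})$ be a bounded Lipschitz map from $\mathbb R^D\times\mathbb R^D$ to the real symmetric $2\times2$ matrices, and let $\rho>0$. Suppose that, on a ball $O$ centred at $X_0$,*
$$|g(X)[z]-g(X')[z]|\le\rho\,|X-X'|\,|z|^2\quad\text{whenever }z\in\mathbb R^2,\ (X-X')z=0. \tag{10}$$
*Put $F=g_{11}+g_{22}$, and let $Z$ be a standard Gaussian vector. For $s>0$, write*
$$\nabla F(X+sZ)=b+MZ+\mathcal R,$$
*where $b$ and $MZ$ are the Hermite components of degrees zero and one. If $(X,s)$ is close enough to $(X_0,0)$, then*
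$$\|\mathcal R\|_{L^2}\le C\rho,\qquad\|M\|_{\rm op}\le C\rho,$$
*with an absolute constant $C$.*

*Proof.* By symmetry it suffices to prove both bounds with $g_{11}$ in place of $F$. We write $\nabla_k$ for the gradient in $X_k$, and $\partial_{ki}$ for its components.

*Step 1: the remainder.* Differentiate (10) in the directions $(z_2y,-z_1y)$. This gives $|(z_2\nabla_1-z_1\nabla_2)g[z]|\le\rho|z|^3$ almost everywhere in $O$. Up to sign, the coefficients of this cubic in $z$ are
$$r_1=\nabla_2g_{11},\quad r_2=\nabla_1g_{11}-2\nabla_2g_{12},\quad r_3=2\nabla_1g_{12}-\nabla_2g_{22},\quad r_4=\nabla_1g_{22}.$$
Thus $r=(r_1,\dots,r_4)$ is bounded by $C\rho$ on $O$. It is also globally bounded, so $\|r(X+sZ)\|_{L^2}\le C\rho$ for $(X,s)$ close to $(X_0,0)$.

Every third derivative of $g_{11}$ that involves $X_2$ is a second derivative of $r_1$. The remaining ones are
$$\partial_{1i}\partial_{1j}\partial_{1l}g_{11}=\partial_{1i}\partial_{1j}r_{2,l}+\partial_{1i}\partial_{2l}r_{3,j}+\partial_{2j}\partial_{2l}r_{4,i}.$$
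For smooth fields, summing squares gives $|\nabla^3g_{11}|^2\le3|\nabla^2r|^2$.

Apply this to the Hermite component $g^{(k)}$ of degree $k$ of $Z\mapsto s^{-1}g(X+sZ)$. The corresponding field $r$ is the component $r^{(k-1)}$ of $r(X+sZ)$. A Hermite component $f$ of degree $k$ satisfies $\|\nabla f\|_{L^2}^2=k\|f\|_{L^2}^2$. Therefore
$$(k-1)(k-2)\|\nabla g_{11}^{(k)}\|_{L^2}^2\le3(k-1)(k-2)\|r^{(k-1)}\|_{L^2}^2 .$$
Dividing by $(k-1)(k-2)$ and summing over $k\ge3$ bounds the remainder by $C\rho$.

*Step 2: second differences.* Let $2h_0$ be the radius of $O$. Let $|X'-X_0|<h_0$, let $Y=(y,0)$ be a unit vector, and put
$$\Delta(h)=g_{11}(X'+hY)+g_{11}(X'-hY)-2g_{11}(X').$$
For $|t|\le h\le h_0$ and $j\in\{-1,0,1\}$, apply (10) with $z=(jh,t)$ to obtain
$$\big|g(X'+(ty,0))[z]-g(X'+(0,jhy))[z]\big|\le C\rho h^3 .$$
Take the second difference in $j$. The first term gives $2h^2g_{11}(X'+tY)$, and the second gives a polynomial of degree at most two in $t$.

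Thus $g_{11}(X'+tY)$ is within $C\rho h$ of a quadratic polynomial on $|t|\le h$. It follows that $|\Delta(h)-4\Delta(h/2)|\le C\rho h$. Divide by $h^2$ and sum over dyadic scales up to $h_0$. Since $g$ is bounded, we obtain
$$|\Delta(h)|\le C\rho|h|+C'h^2\qquad(h\in\mathbb R), \tag{11}$$
where $C'$ depends only on $h_0$ and $\sup|g|$.

*Step 3: the linear term.* The matrix $M=\mathbb E[\nabla g_{11}(X+sZ)Z^\top]$ is symmetric. Its rows indexed by $X_2$ form a block of norm at most $\|r_1\|_{L^2}\le C\rho$. It remains to bound $Y\cdot MY$ for unit vectors $Y=(y,0)$.

Put $\zeta=Z\cdot Y$ and $X'=X+s(Z-\zeta Y)$, which are independent. Gaussian integration by parts gives
$$Y\cdot MY=\frac1{2s}\,\mathbb E\big[(\zeta^2-1)\Delta(s\zeta)\big].$$
The probability that $|X'-X_0|\ge h_0$ tends to zero, uniformly in $Y$. On that event we use $|\Delta(h)|\le2\operatorname{Lip}(g)|h|$, and otherwise we use (11). Hence $|Y\cdot MY|\le C\rho+o(1)$, uniformly in $Y$. Since $\rho>0$, the proof is complete. ∎

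**Lemma 6.** *There are $C_0,c_1>0$, depending only on $m$, such that (8) with $R=C_0\beta_\sigma$ implies $\rho R\ge c_1$.*

*Proof.* Constants in this proof depend only on $m$. Take $G$ from Lemma 4. With $\mathbf e_k$ the standard basis of $\mathbb C^n$, put
$$F=G_{11}+G_{22},\qquad w=(w_1,w_2),\qquad w_k=\Lambda^*G\,\mathbf e_k .$$
Each $w_k$ belongs to the current observation space. Let $\hat w$ be the orthogonal projection of $w$ onto $\mathcal X$.

*Step 1: two pointwise relations.* Differentiate (9) along lines in a direction $Y$, using (3). By Rademacher's and Fubini's theorems, for almost every $X$,
$$|\partial_YG_{kk}-2\operatorname{Re}\langle Y_k,w_k\rangle|\le(4n+2)\rho\,|Y|\,G_{kk}\qquad(k=1,2).$$
Using a countable dense set of directions, we get
$$|\nabla F-2\hat w|\le C\rho F\quad\text{almost everywhere in }\mathcal D. \tag{12}$$
The identity $\Lambda A=I$ gives $G_{kk}=\langle\phi_k+X_k,w_k\rangle$. By Lemma 1(i),
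$$F\le\sqrt2\,\beta_\sigma|w|+X\cdot\hat w . \tag{13}$$

*Step 2: choice of a point.* Extend $G$ to $\mathcal X$ by composing it with the nearest-point projection onto $\mathcal D$, and extend $w$ by zero. Let $X_s$ minimize $X\mapsto\mathbb EF(X+sZ)$ over $|X|\le R$.

Along a sequence $s\to0$, these points converge to some $X_0$. Rescale $G$ so that $F(X_0)=1$. On a small ball around $X_0$ inside $\mathcal D$, we have $F\le2$. By (9), the matrix $(\operatorname{Re}G_{kl})_{k,l\le2}$ satisfies (10) there, with $C\rho$ in place of $\rho$.

From now on, functions are evaluated at $X_s+sZ$, with $s$ small. Lemma 5 and (12) give
$$2\hat w=b+MZ+\mathcal R',\qquad\|M\|_{\rm op}+\|\mathcal R'\|_{L^2}\le C\rho, \tag{14}$$
where $b=\mathbb E\nabla F$. Since $X_s$ is a constrained minimizer, $X_s\cdot b=-R|b|$. Taking expectations in (13) therefore yields
$$1-o(1)\le\sqrt2\,\beta_\sigma\|w\|_{L^2}-\tfrac12R|b|+C\rho R. \tag{15}$$

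*Step 3: localization.* Let $|\cdot|_4$ be the $\ell^4$ norm of the coordinates in $\mathcal X$. Lemma 1(ii) gives $|w|\le C|\hat w|_4$. If $M_i$ denotes the $i$th row of $M$, then
$$\mathbb E|MZ|_4^4=3\sum_i|M_i|^4\le3\|M\|_{\rm op}^2\|M\|_{\rm HS}^2 .$$
Projecting (14) onto degree one shows that $\|M\|_{\rm HS}\le2\|w\|_{L^2}+C\rho$. Since $|\cdot|_4\le|\cdot|$, we obtain
$$\|w\|_{L^2}\le C\Big(|b|+\rho+\sqrt{\rho\,(\|w\|_{L^2}+\rho)}\Big).$$
Hence $\|w\|_{L^2}\le C_1(|b|+\rho)$, where $C_1$ depends only on $m$ and in particular not on $R$.

Choose $C_0=2\sqrt2\,C_1$. The terms containing $|b|$ in (15) then cancel. Letting $s\to0$ leaves $1\le C\rho R$. ∎

*Proof of Theorem 3.* Let $\Sigma$ be the set of propagators of closed polygons in $\mathcal D$ that are based at $0$ and have length at most $5R$. This set is bounded and contains the identity. Its joint spectral radius is
$$\hat\rho=\lim_{k\to\infty}\ \sup_{U_i\in\Sigma}\|U_1\cdots U_k\|^{1/k}.$$

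Cut any path $\gamma$ into at most $|\gamma|/R+1$ pieces of length at most $R$. Close each piece with two radial segments. Consecutive radial segments cancel, so $U_\gamma$ is a product of that many elements of $\Sigma$, up to two bounded factors. Thus (8) holds whenever $\exp(\rho R)>\hat\rho$. By Lemma 6, $\hat\rho\ge\exp(c_1)$.

The Berger–Wang theorem [11] states that, for a bounded set of matrices,
$$\hat\rho=\limsup_{k\to\infty}\ \sup_{U_i\in\Sigma}\operatorname{spr}(U_1\cdots U_k)^{1/k},$$
where $\operatorname{spr}$ is the spectral radius. Hence, for some $k$, there is a closed polygon of length at most $5kR$ whose propagator has an eigenvalue of modulus at least $\exp(c_1k/2)$.

Traverse this polygon smoothly with period $20kR/\nu$, pausing at the vertices and keeping $|\dot X|\le\nu/2$. By (4), the resulting curve has speed at most $\nu$. Start (3) from a unit eigenvector. The solution $e=Az$ grows at rate at least $c_1\nu/(40R)$, so we may take $c=c_1/(40C_0)$.

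If $n\ge3$, the last column of $A$ is $\phi_n$ at all times, as required in Lemma 3(b). ∎

## 5 An example: linear transport with optimal sensors

Consider $\partial_tu+\partial_xu=0$ on $\mathbb T$, with Hamiltonian $\mathcal H(u)=\frac12\langle-i\partial_xu,u\rangle$. Its vector field is unbounded, but Theorem 1 requires no Lipschitz assumption.

**Theorem 4.** *Let $n=2$, $m\ge3$, $b,\varepsilon\in(0,1)$ and $\lambda\in(0,\infty]$. For all sufficiently small $\sigma$ there is a compact family of smooth initial data, with a probability measure $\mu$, such that the following holds for $\mu$-almost every $\theta^\dagger$. The filter with exact data and the standard initialization has a solution with these properties.*

1. *Every solution of the family stays within $\varepsilon$ of $E(t)$, and both terms of (1) vanish at all times.*
2. *The sensors are at $x_j(t)=t+j/m$. Up to ordering, this is the unique global maximizer of $\beta(E(t),W(\bar x))$. The maximum $\beta$ is constant in time and tends to $b$ as $\sigma\to0$.*
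3. *For some $c_0>0$ and all large $t$,*
$$\|r(t)-u^\dagger(t)\|\ge c_0\exp(\kappa t),\qquad\mathcal H(r(t))\ge c_0\exp(2\kappa t).$$
*Here $\kappa\ge\frac13\|\dot V\|\sqrt{\beta^{-2}-1}$, and $\sigma\kappa\to\sqrt{(1-b^2)/8}$ as $\sigma\to0$.*

*Proof.* **The reduced space.** Let $h_0(\xi)=\pi^{-1/4}\exp(-\xi^2/2)$ and $h_1(\xi)=\sqrt2\,\xi h_0(\xi)$. With $\omega=\exp(2\pi i/m)$, define
$$T_k(x)=(m\sigma)^{-1/2}\sum_{j\in\mathbb Z}\omega^j\,h_k\Big(\frac{x-j/m}\sigma\Big),\qquad k=0,1.$$
The functions $\phi_2,T_0,T_1$ are asymptotically orthonormal as $\sigma\to0$. Each of them satisfies
$$f(x+1/m)=\omega f(x). \tag{16}$$

Put $\delta=\frac12b\sqrt{1-b^2}$ and $\alpha=(1-b^2-\delta^2)^{1/2}>0$. Let $v_+$ be the normalization of $\alpha\phi_2+bT_0+\delta T_1$, and put $v_-(x)=v_+(-x)$. These two functions are orthogonal, because $\omega\ne\omega^{-1}$. Let $E(t)$ be spanned by $v_\pm(\cdot-t)$.

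**The optimal sensors.** By translation invariance, it suffices to consider $t=0$. Put
$$\Phi(\bar x)=\|P_{W(\bar x)}v_+\|^2+\|P_{W(\bar x)}v_-\|^2=\operatorname{tr}(V^*P_WV)\ge2\beta^2 .$$
On the grid $x_j=j/m$, the projector $P_W$ commutes with reflection and with the shift by $1/m$. Thus $V^*P_WV$ is a multiple of the identity, and $\Phi=2\beta^2$. It is enough to show that the grid is the unique maximizer of $\Phi$.

Suppose that, along a sequence $\sigma\to0$, some other configuration is at least as good. Split it into clusters as in Appendix A. In the rescaled variable at $j/m$, the functions $v_\pm$ converge weakly to $\omega^{\pm j}m^{-1/2}(bh_0\pm\delta h_1)$. The limit of $\Phi$ is a sum over the clusters, with three kinds of term.

- A cluster whose distance from the grid is much larger than $\sigma$ contributes zero.
- A cluster of $k\ge2$ sensors contributes at most $\frac2m(b^2+\delta^2)$, which is less than $\frac2mkb^2$.
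- A single sensor with limiting position $j/m+\sigma y$ contributes $\frac2m\psi(y)$, where $\psi(y)=(b^2+\delta^2y^2/2)\exp(-y^2/2)$.

The last formula uses $\langle h_0,h_0(\cdot-y)\rangle=\exp(-y^2/4)$ and $\langle h_1,h_0(\cdot-y)\rangle=2^{-1/2}y\exp(-y^2/4)$.

Since $\delta<b$, the function $\psi$ has its unique maximum $b^2$ at zero, and $\psi''(0)<0$. On the grid, $\Phi\to2b^2$, so $\beta\to b$. The competing configurations must therefore have the form $x_j=j/m+\sigma y_j$, with every $y_j\to0$.

In these variables $\Phi$ converges in $C^2$ near zero to $\frac2m\sum_j\psi(y_j)$, because the normalized Gram matrix and sensor readings converge in $C^2$. So $\Phi$ is strictly concave on a fixed neighbourhood of zero when $\sigma$ is small. It is invariant under cyclic shifts of the $y_j$ and under $(y_j)\mapsto(-y_{-j})$, so zero is a critical point. Thus zero is the unique maximizer in that neighbourhood, a contradiction.

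**The growing solution.** Put $\ell(f)=\langle f,g_\sigma\rangle$. A function that satisfies (16) is orthogonal to all grid sensors exactly when $\ell(f)=0$. Define
$$\tilde\kappa=\ell(v_+')/\ell(v_+),\qquad\kappa=\operatorname{Re}\tilde\kappa .$$
Since $\langle h_0',h_0\rangle=0$ and $\langle h_1',h_0\rangle=2^{-1/2}$, we have $\sigma\tilde\kappa\to\delta/(\sqrt2\,b)=\sqrt{(1-b^2)/8}$.

Consider the functionals $\langle f,v_+\rangle$, $\ell(f')$ and $\ell(f)$ on the span of $\phi_2,T_0,T_1$. After normalization, their coefficient vectors converge to $(\alpha,b,\delta)$, $(0,0,1)$ and $(0,1,0)$. They are thus independent for small $\sigma$. Choose a unit vector $\eta$ in this span with
$$\eta\perp v_+,\qquad\ell(\eta')=0,\qquad\ell(\eta)\ne0 .$$
By (16), also $\eta\perp v_-$.

Take the initial data $\theta_+v_++\theta_-v_-+\theta_0\eta$, with $\mu$ uniform on the polydisc $|\theta_\pm|\le1$, $|\theta_0|\le\varepsilon$. The standard initialization selects $E(0)$, and all solutions stay within $\varepsilon$ of $E(t)$. Their projections onto $E(t)$ solve the transport equation, so the integral in (1) vanishes. Put
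$$r(t)=\Big(\theta_+^\dagger v_++\theta_-^\dagger v_-+\theta_0^\dagger\,\frac{\ell(\eta)}{\ell(v_+)}\exp(\tilde\kappa t)\,v_+\Big)(\cdot-t).$$
Then $P_{W(0)}(r(0)-u^\dagger(0))=0$, so $r(0)$ is the standard initial value. Also $P_{W(t)}(\dot r-\dot u^\dagger)=0$, because $\ell(\tilde\kappa v_+-v_+')=0$ and $\ell(\eta')=0$. Both terms of (1) vanish, so this is a solution for every $\lambda$.

If $\theta_0^\dagger\ne0$, the error grows like $\exp(\kappa t)$. Each pulse in $bT_0+\delta T_1$ is a constant multiple of a real function and has zero energy. Hence $\mathcal H(v_+)\to\pi\alpha^2>0$, which gives the growth of $\mathcal H(r(t))$.

Finally, $v_+'$ and $v_-'$ are orthogonal and have equal norms. Therefore
$$\sigma\|\dot V\|\le\sigma\|v_+'\|\longrightarrow\sqrt{(b^2+3\delta^2)/2}\le b .$$
It follows that $\limsup_{\sigma\to0}\sigma\|\dot V\|\sqrt{\beta^{-2}-1}\le\sqrt{1-b^2}$. Since $1/\sqrt8>1/3$, the proof is complete. ∎

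## 6 Conclusions

The amplification of errors in the symplectic filter is governed by the integral of $\|\dot V\|\sqrt{\beta^{-2}-1}$. Under the hypotheses of Theorems 2 and 3, replacing the maximization of $\beta$ by another deterministic criterion based on the reduced spaces cannot improve the order of this exponent. In Theorems 2 and 4 the loss vanishes identically, so the instability cannot be detected by monitoring it.

The lower bounds do not cover strategies that use randomness or knowledge of the Hamiltonian. For instantaneous rules with $m>n$ and finite $\lambda$, we have proved instability only in the example of Theorem 4. We have also not determined how the constant in Theorem 3 depends on $m$.

## A Proof of Lemma 1

**Proof of (i).** First let $w(s)=\sum_{j=1}^mc_j\exp(-(s-x_j)^2/2\sigma^2)$ on $\mathbb R$. Consider the kernel
$$k(s,t)=\sum_jc_j\exp\Big(-\frac{(s-x_j)^2+(t-x_j)^2}{4\sigma^2}\Big)=\exp\Big(-\frac{(s-t)^2}{8\sigma^2}\Big)\,w\Big(\frac{s+t}2\Big).$$
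It has rank at most $m$, and $k(s,s)=w(s)$. By its singular value decomposition and the Cauchy–Schwarz inequality, $\|w\|_{L^1}$ is at most the sum of its singular values. Thus
$$\|w\|_{L^1}\le\sqrt m\,\|k\|_{L^2(\mathbb R^2)}=\beta_\sigma\|w\|_{L^2}.$$

For a periodic $w$, apply this inequality to the function $w_J$ formed from the $mJ$ Gaussians in $J$ consecutive periods. The constant becomes $\sqrt J\beta_\sigma$. For $p=1,2$ we have $\|w_J\|_{L^p(\mathbb R)}^p=J\|w\|_{L^p(\mathbb T)}^p+O(1)$. Letting $J\to\infty$ proves the first claim, and duality gives the second.

**Clusters.** Consider any sequence of configurations with $\sigma\to0$. After passing to a subsequence, each ratio $\operatorname{dist}(x_i,x_j)/\sigma$ converges in $[0,\infty]$. Two sensors belong to the same *cluster* if this limit is finite.

For a cluster of $k$ sensors, choose a base point $x^\sigma$ within $O(\sigma)$ of it. Write the positions as $x^\sigma+\sigma y_i$, where we may assume that the $y_i$ converge. Rescale by the isometry
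$$f\longmapsto\sigma^{1/2}f(x^\sigma+\sigma\xi)\,\mathbf 1_{\{|\xi|<1/(2\sigma)\}}\in L^2(\mathbb R).$$
The normalized sensor at $x^\sigma+\sigma y$ converges to $h_0(\cdot-y)$, where $h_0(\xi)=\pi^{-1/4}\exp(-\xi^2/2)$. The convergence is locally uniform in $y$, together with all $y$-derivatives.

The Newton divided differences at the nodes $y_1,\dots,y_k$ form a basis of the span of the cluster. They converge to the corresponding divided differences of $h_0(\cdot-y)$, which may be confluent. These limits are linearly independent. They span the same space as the functions $\xi^l\exp(y\xi-\xi^2/2)$, where $y$ is a limiting node and $l$ is smaller than its multiplicity.

By Gram–Schmidt orthogonalization, the span of each cluster has an orthonormal basis that converges strongly after rescaling. The spans of different clusters are therefore asymptotically orthogonal. In particular, for $f$ of bounded norm, $\|P_Wf\|^2$ is the sum of the contributions of the clusters, up to $o(1)$.

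**Proof of (ii).** If the claim fails, there are unit vectors $w^\sigma\in W(\bar x^\sigma)$, with $\sigma\to0$, such that $\max_i|\langle w^\sigma,\chi_i\rangle|\to0$. Choose the base points of the clusters at endpoints of the partition. Along a subsequence, the component of $w^\sigma$ in some cluster has a nonzero rescaled limit $w_\infty$. This limit has integral zero over $[i,i+1]$ for every integer $i$.

However, $w_\infty(\xi)\sim C\xi^l\exp(y\xi-\xi^2/2)$ as $\xi\to+\infty$, with $C\ne0$ and $y$ real. Its integral over $[i,i+1]$ is therefore nonzero for large $i$, a contradiction. ∎

## B Proof of Lemma 3

If $m=n$ and $\beta>0$, then $V^*$ is injective on $W$. Hence (2) implies $P_W\dot e=0$.

**Proof of (a).** Put
$$B=\dot VV^*-V\dot V^*=[\dot P_E,P_E].$$
This operator is skew-adjoint, has norm $\|\dot V\|$, and satisfies $BV=\dot V$. Its Hamiltonian is $\frac12\langle iBu,u\rangle$.

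Take $\theta$ uniform on the unit polydisc of $\mathbb C^n$ and $u(\theta)(0)=V_0\theta$, so that $u(\theta)(t)=V(t)\theta$. Set $c(\theta)=\theta$ and $r=u^\dagger+\varepsilon e$. The integral in (1) vanishes. The first term vanishes if $P_W\dot e=0$, and in any case it is minimal with respect to $\delta a$, by (2). We have therefore found a solution of the filter under either assumption.

**Proof of (b).** Since $\phi_n\in E(t)$, we have $\dot V^*\phi_n=0$. The last column of $V$ is thus $\phi_n$ at all times, and we use this direction as a clock. Extend $V$ by $V_0$ to negative times.

Lemma 1(i) gives $V_0^*P_{W(0)}V_0\le n\beta_\sigma^2I\le\frac12I$. By (7), $\Lambda P_{E_0}^\perp\Lambda^*\ge I$ at time zero. Hence there is $\eta\perp E_0$ with $\|\eta\|\le1$ and $V_0\Lambda\eta=e(0)$.

Let $\mu$ be uniform on the polydisc $|\theta_0|\le\varepsilon$, $|\theta_k|\le1$ for $1\le k\le n$. Write $\theta'=(\theta_1,\dots,\theta_n)$, and take the initial data $V_0\theta'+\theta_0\eta$. The standard initialization selects $E_0$.

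Put $f(t)=V(t)(\theta_1,\dots,\theta_{n-1},0)$, and let $N\ge1$. Every $u\in H$ has a unique representation
$$u=(\theta_n+q+ip)\phi_n+f(q/N)+h,\qquad q,p\in\mathbb R,\quad h\perp\phi_n .$$
Choose a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\mathcal H_\theta(u)=Np+\chi(\|h\|^2/N^2)\,\operatorname{Re}\langle i\dot f(q/N),h\rangle .$$
The second term has the form $N\Psi(u/N)$, where the second derivative of $\Psi$ is bounded uniformly in $N$ and $\theta$. The vector field therefore has Lipschitz constant $O(1/N)$, which is at most $L$ for large $N$.

In the region $\|h\|<N$, Hamilton's equations are
$$\dot q=N,\qquad\dot h=0,\qquad\dot p=-N^{-1}\operatorname{Re}\langle i\ddot f(q/N),h\rangle .$$
Thus $u(\theta)(t)\in E(t)+\theta_0\eta$, which proves the distance bound. The solution starting from $V_0\theta'$ is $V(t)c(t)$, with $c=\theta'+Nt\,\mathbf e_n$. This choice makes the integral in (1) vanish, and $\int cc^*\,d\mu$ is positive definite.

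Let $\theta^\dagger$ have $\theta_0=\varepsilon$ and $\theta'=0$. Then $u^\dagger=Nt\,\phi_n+\varepsilon\eta$, and the standard initial value is $r(0)=\varepsilon V_0\Lambda\eta=\varepsilon e(0)$. As in (a), the filter has the solution $r=Nt\,\phi_n+\varepsilon e$. Its error is $\varepsilon(e-\eta)$, which gives the claimed bound.

**Uniqueness.** For a strategy (S1), the filter is a locally Lipschitz differential equation on each interval $[t_j,t_{j+1}]$. Uniqueness follows by induction on $j$.

If $m=n$ or $\lambda=\infty$, the equation for $(c,V)$ comes from the integral in (1) alone. It is locally Lipschitz and does not involve the sensors. The coefficients $a$ then solve a linear equation with locally bounded measurable coefficients, so they are unique as well. ∎
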